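\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Canard tangles and analyticity in convex map-based neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transition from subthreshold oscillations to spikes is studied in the slow--fast map $\bar x=\alpha x+f(x)+y$, $\bar y=y-\mu(x-\sigma)$. The function $f$ is smooth and uniformly convex, and its derivatives of order two and higher are bounded. We prove that the window of $\sigma$ in which canards exist is exponentially narrow in $\mu$, uniformly in $\alpha$, if and only if $f''$ is bounded and analytic in a complex strip. Stretched exponential widths characterize the Gevrey classes in the same way. In the analytic case the slow sets do not tangle near the fold. For every other $f$ of this class they do, at suitable $\alpha$, $\sigma$ and arbitrarily small $\mu$, and the map has chaotic oscillations of arbitrarily small amplitude.
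\end{abstract}

\section{Introduction}

Two-dimensional maps are a cheap substitute for differential equations when a neural network contains very many cells. A widely used design couples a fast nonlinear map with a slow linear one \cite{R,SR03}. The substitution is justified to the extent that the map changes its type of activity in the same way as a flow. A particularly delicate change is the one from subthreshold oscillations to spikes. It goes through canards, the orbits that pass from the stable to the unstable branch of the slow curve. In a planar flow this happens in an exponentially narrow parameter window, and finite smoothness of the equations is enough for that \cite{BCDD,KS}.

Shilnikov and Rulkov \cite{SR04} found numerically that a map can behave differently. In their model the stable slow set develops wiggles and crosses the unstable one, so that at one parameter value some orbits spike and others do not. They attributed this tangle, and the chaos that comes with it, to discrete time. This raises the question of which maps have such tangles and which ones keep the sharp threshold of a flow.

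The rigorous theory gives sufficient conditions for flow-like behavior. For analytic difference equations, canards and their exponential closeness were obtained by Fruchard, Sch\"afke and El-Rabih \cite{F,FS,E,ES}. Canards of numerical schemes are studied in \cite{EKPS,EG}, and Lu \cite{L} has computed the shift of the threshold under Runge--Kutta discretization of analytic systems. Smooth maps can be approximated near a fold by flows to any finite order \cite{JK}. For the related problem of delayed loss of stability, examples show that analyticity cannot simply be dropped \cite{N87}. These works do not decide what happens for a given non-analytic nonlinearity.

In this paper we give a necessary and sufficient condition. We keep the parameters $\alpha$, $\sigma$, $\mu$ of the model of \cite{SR04}, and take as nonlinearity any smooth uniformly convex function $f$ whose derivatives of order two and higher are bounded. We show that the canard window is exponentially narrow, uniformly in $\alpha$, exactly when $f''$ is bounded and analytic in a strip. More generally, the width of the window determines the Gevrey class of $f$. We then show that tangles near the fold are absent in the analytic case. For \emph{every} other such $f$ they occur, together with chaos, along a sequence of parameters with $\mu\to0$.

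The mechanism is aliasing. A canard samples $f$ at points spaced by a distance $\ell$ of order $\mu$. Harmonics of $f$ with wave number near $2\pi/\ell$ therefore act on it as a steady force that depends on the phase of the sampling. To first order, the resulting shift of the threshold is a Fourier transform with a Gaussian window, and such transforms are known to detect analyticity \cite{S}. The difficulty is that the sampling points themselves depend on $f$. We overcome it by a Newton-type scheme with analytic smoothing, in the spirit of \cite{M}, arranged so that the losses in the width of the strip are summable.

\section{Map-based model with a convex nonlinearity}

We consider the map
\begin{equation}\label{map}
\bar x=\alpha x+f(x)+y,\qquad \bar y=y-\mu(x-\sigma),
\end{equation}
where $x$ stands for the membrane potential, $\alpha,\sigma\in\mathbb R$ and $0<\mu\ll1$. Throughout the paper we assume that
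\begin{equation}\label{A}
f\in C^\infty(\mathbb R),\qquad f''\ge b_0>0,\qquad \sup|f^{(n)}|<\infty\quad\text{for all } n\ge2 .
\end{equation}
The parabolic segment of the model of \cite{SR04} is the case $f=(x+1)^2$, up to shifts of $y$ and $\sigma$. For $0<\gamma\le1$ we write $f\in\mathcal G_\gamma$ if, for some $C$,
$$
\sup|f^{(n)}|\le C^n (n!)^{1/\gamma}\quad\text{for all } n\ge 2 .
$$
This is the uniform Gevrey class of order $1/\gamma$. In particular, $f\in\mathcal G_1$ means that $f''$ extends to a bounded holomorphic function in a strip around the real axis.

\subsection{Slow motion through the fold}

For each $\alpha$ the curve of fixed points of the fast subsystem has one fold, at the point $x=z$ where $\alpha+f'(z)=1$. Put
$$
b=f''(z),\quad \ell=\mu/b,\quad u=x-z,\quad v=(\bar x-x)/\ell,\quad s=b(\sigma-z),
$$
and $G(u)=f(z+u)-f(z)-f'(z)u$. In the coordinates $(u,v)$ the map reads
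\begin{equation}\label{uv}
\bar u=u+\ell v,\quad \bar v=v+H(u,v)+s,\qquad
H=\frac{G(u+\ell v)-G(u)}{\ell}-bu .
\end{equation}
We shall often use that
\begin{equation}\label{dH}
H_v=G'(u+\ell v),\qquad H_u=v\int_0^1G''(u+\vartheta\ell v)\,d\vartheta-b .
\end{equation}

Near the fold the slow motion has speed $v\approx1$. It is attracting for $u<0$ and repelling for $u>0$. Call a point \emph{slow} if $|v-1|\le1/10$. An \emph{$r$-canard} is an orbit segment of slow points that starts at $u\le-r$ and ends at $u\ge r$. Let $\Sigma_r(\alpha,\mu)$ be the set of $\sigma$ for which an $r$-canard exists. For small $r$ and $\mu$ it is not empty, by Lemma~\ref{bvp} below. The width of the canard window is
$$
D_r(\mu)=\sup_{\alpha\in\mathbb R}\ \operatorname{diam}\Sigma_r(\alpha,\mu).
$$

\begin{theorem}\label{T1}
Let $f$ satisfy \eqref{A}. There is $r_*>0$ such that, for all $0<r\le r_*$ and $0<\gamma\le1$, the following are equivalent:
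\begin{itemize}
\item[(i)] $D_r(\mu)\le\exp(-c\mu^{-\gamma})$ for some $c>0$ and all small $\mu$;
\item[(ii)] $f\in\mathcal G_\gamma$.
\end{itemize}
\end{theorem}

Consider an orbit that is slow on its way from $u\le-r$ to $u\ge0$. It \emph{exits} at its next point that is not slow. The exit is \emph{upward}, towards a spike, if $v>1.1$ there, and \emph{downward} if $v<0.9$. We say that the map has an \emph{$r$-tangle} if two such orbits exit at $u\le r/2$ in opposite directions. In that case the stable slow set lies on both sides of the unstable one. The bound $r/2$ ensures that the crossing is larger than the exponentially small ambiguity in the choice of these sets.

\begin{theorem}\label{T2}
Let $f$ satisfy \eqref{A}, and let $r>0$ be sufficiently small.
\begin{itemize}
\item[(a)] If $f\in\mathcal G_1$, then for all small $\mu$ there is no $r$-tangle, whatever $\alpha$ and $\sigma$ are.
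\item[(b)] If $f\notin\mathcal G_\gamma$ for some $0<\gamma\le1$, there are $\alpha_n$, $\mu_n\to0$ and intervals $J_n$ with $\mu_n^\gamma\log|J_n|\to0$ such that the following holds for $\alpha=\alpha_n$, $\mu=\mu_n$ and every $\sigma\in J_n$. The map has an $r$-tangle. Every infinite sequence of small oscillations ($\max u<r/15$) and large oscillations ($\max u>r/9$) is performed by an orbit that stays in $|u|\le2r$. Every finite sequence can be followed by an upward exit. The map has positive topological entropy on a compact forward invariant subset of $|u|\le2r$.
\end{itemize}
\end{theorem}

Below, $C$ and $c$ are positive constants that may change from line to line and do not depend on $\alpha$ or $\mu$. Unless stated otherwise, $\|\cdot\|$ is the supremum norm.

We measure the regularity of $f$ with frequency windows of unit size. Fix a smooth even function $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Let $P_j$ be the Fourier multiplier $\chi(\cdot-j)$. For $|j|\ge2$ write
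$$
P_jf=e^{ijx}\varphi_j(x),\qquad a_j=\|P_jf\|=a_{-j}.
$$
The following standard facts are checked in the Appendix. Here $\langle k\rangle=1+|k|$.
\begin{itemize}
\item[(P1)] $a_j=O(|j|^{-n})$ for every $n$. Moreover, $f\in\mathcal G_\gamma$ if and only if $a_j\le Ce^{-c|j|^\gamma}$.
\item[(P2)] $\varphi_j$ is entire, and it and each of its derivatives are $O(a_j)$ for $|\Im x|\le1$.
\item[(P3)] Let $0\le h\le1$. Suppose $\Phi$ and its first $p$ derivatives are bounded by $Q$ for $|\Im x|\le h$, and $\Phi$ is holomorphic there if $h>0$. Then $\|P_j(e^{ikx}\Phi)\|\le CQ\langle j-k\rangle^{-p}e^{-h|j-k|}$.
\end{itemize}

\subsection{Almost invariant curve}

We begin with the implication (ii)$\Rightarrow$(i) and Theorem~\ref{T2}(a). For analytic equations, results like the next lemma are known \cite{E,ES}. Its proof uses an iteration with many small losses of domain, as in \cite{N84}.

\begin{lemma}\label{curve}
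Let $f\in\mathcal G_\gamma$. There are $R,c>0$ such that for all $\alpha$ and all small $\mu$ one can find $s_*\in\mathbb R$ and a real function $V$ on $|u|\le R/2$ with $V=1+O(|u|+\sqrt\ell)$, $V'=O(1)$ and
$$
E(u):=V(u+\ell V(u))-V(u)-H(u,V(u))-s_*=O(e^{-c\mu^{-\gamma}}).
$$
\end{lemma}

\begin{proof}
Let $a_j\le Ce^{-3c_1|j|^\gamma}$ with $c_1$ small, and put $\rho=c_1\mu^{1-\gamma}$. Remove from $f$ the terms $P_jf$ with $|j|>1/\mu$, form the corresponding $G$, and add a multiple of $u^2$ to restore $G''(0)=b$. On bounded real sets this changes $H$ by $O(e^{-c_1\mu^{-\gamma}})$. So we may assume that $G$ is entire, with $G''$ and $G'''$ uniformly bounded for $|\Im u|\le2\rho$. We choose $R$ small and $K$ large in terms of these bounds, and then decrease $c_1$ so that $\rho\le R/6$. For $0\le k\le\rho/(2K\ell)$ let
$$
\Omega_k=\{|\Im u|<\rho-kK\ell,\quad |\Re u|+2|\Im u|<R_k\},\qquad R_k=R-3kK\ell .
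$$

Start with $V=bu/G'(u)$ and $s_*=0$. Then $E=O(\ell)$ on $\Omega_0$. Suppose that $|E|\le Q$ on $\Omega_k$. Let $\varsigma$ be the mean of $E$ over $(-R_k,R_k)$ with the weight $e^{-bu^2/2\ell}$. The equation $\ell Y'-buY=\varsigma-E$ has the solution
$$
Y(u)=\frac1\ell\int_u^{\pm R_k}e^{b(u^2-w^2)/2\ell}\,(E(w)-\varsigma)\,dw ,
$$
which is the same for both signs. For $\Re u\ge0$ integrate along the segment from $u$ to $\Re u+2|\Im u|$ and then along the real axis to $R_k$. On this path $\Re(w^2-u^2)\ge c(|u|\lambda+\lambda^2)$, where $\lambda$ is the arc length. The case $\Re u\le0$ is symmetric. Hence on $\Omega_k$
$$
|Y|\le \frac{CQ}{|u|+\sqrt\ell},\qquad |Y'|\le \frac{CQ}\ell .
$$
By Cauchy's estimate, $|Y''|\le CQ/(K\ell^2)$ within distance $2\ell$ of $\Omega_{k+1}$.

Replace $(V,s_*)$ by $(V+Y,s_*+\varsigma)$. By \eqref{dH} and the equation for $Y$, the new error on $\Omega_{k+1}$ equals
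$$
\ell(V+Y-1)Y'+O(Q/K)+O\big((|u|^2+\ell)|Y|\big).
$$
This is at most $C(R+1/K)Q\le Q/2$. The successive bounds $Q$ add up to $O(\ell)$, so the estimates of $V$ and $V'$ persist. All functions are real for real $u$. After $\lfloor\rho/(2K\ell)\rfloor\ge c\mu^{-\gamma}$ steps we obtain the lemma.
\end{proof}

Take an orbit segment $n_-\le n\le n_+$ in $|u|\le 2r$ that crosses $u=0$ and is slow, except perhaps at its last point. Number it so that $u_0$ is its first point with $u\ge0$. The deviation $w_n=v_n-V(u_n)$ obeys
$$
w_{n+1}=(1+q_n)w_n+s-s_*+O(e^{-c\mu^{-\gamma}}),\qquad q_n=G'(u_n)+O(\ell).
$$
With $p_0=1$ and $p_{n+1}=p_n/(1+q_n)$, summation gives
\begin{equation}\label{sum}
p_{n_+}w_{n_+}-p_{n_-}w_{n_-}=\big(s-s_*+O(e^{-c\mu^{-\gamma}})\big)\sum p_{n+1},
\end{equation}
where $1\le\sum p_{n+1}\le C/\ell$. The steps of the orbit lie between $0.9\ell$ and $1.1\ell$. Therefore, for small $r$,
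$$
p_n\le e^{-0.4br^2/\ell}\quad\text{if } |u_n|\ge r,\qquad
p_n\ge e^{-0.2br^2/\ell}\quad\text{if } |u_n|\le r/2 .
$$

For an $r$-canard the left side of \eqref{sum} is $O(e^{-0.4br^2/\ell})$. This bounds $|s-s_*|$ and proves (i) for small $r$. Since $D_r$ does not increase with $r$, (i) holds for all $r$.

Now let $\gamma=1$, and let the orbit come from $u\le-r$ and exit at $u\le r/2$. Then $|w_{n_+}|\ge1/20$. The constant $c$ of Lemma~\ref{curve} does not depend on $r$. So for small $r$ the term $p_{n_+}w_{n_+}$ in \eqref{sum} dominates both $p_{n_-}w_{n_-}$ and the error term. The direction of the exit is therefore the sign of $s-s_*$, the same for all such orbits. This proves Theorem~\ref{T2}(a).

\section{Canards and the spectrum of the nonlinearity}

Next we prove the implication (i)$\Rightarrow$(ii).

\subsection{Canards with a prescribed phase}

We compare two canards, one passing through $u=0$ and the other through $u=\ell/2$. They are needed for complex $G$ as well as for real $G$. Put
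$$
\kappa=\frac{b_0}{12},\quad \delta=10^{-4}\kappa,\quad t_n=n\ell,\quad \tau_n=|t_n|+\sqrt\ell,\quad \eps_M=e^{-\kappa t_M^2/2\ell}.
$$
Let $M_0$ be the least $M$ with $\eps_M\le\ell^8$, so that $t_{M_0}^2\sim(16/\kappa)\,\ell\log(1/\ell)$. Fix $A>0$. We consider $M_0\le M\le r_0/\ell$, where $r_0$ is small. In this subsection $r_0$ and all other constants depend only on $A$ and $b_0$.

We work in one of two settings. In the real setting, functions are real and smooth on $|u|<2t_M$. In the complex setting they are holomorphic on
$$
U_M=\{|\Re u|<2t_M,\quad |\Im u|<\delta t_M^2\}.
$$
For a function with $G(0)=G'(0)=0$ write
$$
\|G\|_*=\max_{2\le i\le4}\|G^{(i)}\|,\qquad b=G''(0),\qquad \nu=-G'''(0)/(2b).
$$
Call $G$ \emph{admissible} if $\|G\|_*<A$, $\Re b>b_0/2$ and $|\Im\nu|<\delta/2$. We perturb \eqref{uv} by putting $G+\eta$ in place of $G$, without changing $b$ or $\nu$.

\begin{lemma}\label{bvp}
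There is $L$ with the following property. Let $G$ be admissible, $\|\eta'\|\le\ell^2$ and $\theta\in\{0,\frac12\}$. Then there are a unique number $s=s_\theta$ and a unique orbit $(u_n,v_n)$, $|n|\le M$, such that
$$
u_0=\theta\ell,\qquad v_n=1+\nu t_n+e_n,\qquad |e_n|\le L\tau_n^2,\qquad e_{\pm M}=0 .
$$
They satisfy $s_\theta=O(\ell)$ and
\begin{equation}\label{un}
u_n=\theta\ell+t_n+\nu t_n^2/2+O(\tau_n^3).
\end{equation}
Put $S^M(G,\eta)=s_0-s_{1/2}$. There is a linear functional $T_G^M$ such that
\begin{gather}
|S^M(G,\eta)-S^M(G,0)-T^M_G\eta|\le C\ell^{-1}\|\eta'\|^2,\label{quad}\\
|T^M_G\eta|\le C\ell^{-1}\max|\eta(u_n)|,\label{crude}
\end{gather}
where the maximum is over the two unperturbed orbits. If the hypotheses hold for some $M'>M$, then
\begin{equation}\label{tail}
|S^{M'}-S^M|\le C\eps_M^2,\qquad \sqrt\ell\,|(T_G^{M'}-T_G^M)\eta|\le C\eps_M\|\eta'\| ,
\end{equation}
with the norm taken on the larger domain. In the complex setting $u_n$, $S^M$ and $T^M_G$ are holomorphic in $G$.
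\end{lemma}

\begin{proof}
The sequence $e$ determines $v_n$ and $u_n$. If $|e_n|\le L\tau_n^2$, then \eqref{un} holds by summation, and for small $r_0$ the points $u_n$ lie in the domain of $G$. The remaining equation is
\begin{equation}\label{e}
e_{n+1}=(1+bt_n)e_n+s'+h_n(e)+\xi_n(e),
\end{equation}
where $s'=s+(b/2-\nu)\ell$ and
$$
h_n=H(u_n,v_n)-bt_ne_n-b\ell/2,\qquad \xi_n=\big(\eta(u_{n+1})-\eta(u_n)\big)/\ell .
$$
Here $H$ is built from $G$ alone.

Suppose $L\tau_M\le1$. Then $v_n=1+O(\tau_n)$ and $u_n=t_n+O(\tau_n^2)$, with constants independent of $L$. Taylor's formula gives
$$
H(u_n,v_n)=bu_n(v_n-1)-b\nu u_n^2+b\ell/2+O(\tau_n^3),
$$
so $h_n(0)+\xi_n(0)=O(\tau_n^3)$. By \eqref{dH}, $H_v-bt_n=O(\tau_n^2)$ and $H_u=O(\tau_n)$. A change $\tilde e$ of $e$ moves $u_n$ and $u_{n+1}$ by at most $\tau_n\max_{|m|\le|n|}|\tilde e_m|$. It therefore changes $h_n$ and $\xi_n$ by at most
\begin{equation}\label{lip}
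C\tau_n^2\max_{|m|\le|n|}|\tilde e_m| .
\end{equation}

Solve \eqref{e} by Lemma~\ref{lin} of the Appendix, treating $h_n+\xi_n$ as given. By \eqref{lip}, the resulting map of $e$ has Lipschitz constant $C\tau_M\le1/2$ in each of the weighted norms of that lemma. With the weight $\tau_n^2$, it preserves the ball $|e_n|\le L\tau_n^2$ if $L$ is large and then $r_0$ is small. This gives existence, uniqueness, holomorphic dependence and $s=O(\ell)$.

Next linearize at the unperturbed orbit:
$$
\dot e_{n+1}=(1+bt_n)\dot e_n+\dot s_\theta+Dh_n\,\dot e+\xi_n,\qquad \dot e_{\pm M}=0 ,
$$
and set $T^M_G\eta=\dot s_0-\dot s_{1/2}$. Lemma~\ref{lin} with the weight $1$ gives $\max|\dot e_n|\le C\ell^{-1/2}\max|\xi_n|$. Then \eqref{lip} and the identity \eqref{green} of the Appendix give
\begin{equation}\label{sdot}
\dot s_\theta=-\frac{\sum p_{n+1}\xi_n}{\sum p_{n+1}}+O\big(\sqrt\ell\max|\xi_n|\big),
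\end{equation}
where $p_0=1$ and $p_{n+1}=p_n/(1+bt_n)$. This implies \eqref{crude}.

In the same way, the perturbed and unperturbed sequences $e$ differ by $O(\ell^{-1/2}\|\eta'\|)$. The second derivatives of $H$ are bounded, so this difference solves the linearized equation up to an error $O(\tau_n\ell^{-3/2}\|\eta'\|^2)$. Lemma~\ref{lin} now yields \eqref{quad}.

Finally, the solutions for $M'$ and $M$ differ by at most $1$ at $n=\pm M$. Lemma~\ref{lin} with the Gaussian weight, together with \eqref{lip}, gives the first bound in \eqref{tail}. For the second, scale $\eta$ so that $\|\eta'\|=\sqrt\ell\,\eps_M$ and combine the first bound with \eqref{quad}.
\end{proof}

The functional $T_G^M$ responds to wave numbers near $2\pi/\ell$. Put
$$
m(G)=-2i\,b^{3/2}\beta^{-3/2}e^{-1/(2\beta)},\qquad \beta=b-2\pi i\nu .
$$
For admissible $G$ we have $\Re\beta\ge b_0/4$. Thus $m$ is holomorphic in $G$, and $c\le|m|\le C$.

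\begin{lemma}\label{symbol}
Let $j\ell=2\pi+\sqrt\ell$. In the complex setting with $M=M_0$,
$$
\big|\sqrt\ell\;T^{M_0}_G[e^{iju}\psi]-m(G)\psi(0)\big|\le C\ell^{0.45}\big(\|\psi\|+\|\psi'\|\big).
$$
\end{lemma}

\begin{proof}
Let $\|\psi\|+\|\psi'\|=1$ and $\lambda=n\sqrt\ell$, so that $\lambda^2\le(17/\kappa)\log(1/\ell)$. By Lemma~\ref{bvp},
\begin{align*}
ju_n&=2\pi(n+\theta)+\lambda+\pi\nu\lambda^2+O\big(\sqrt\ell\,(1+|\lambda|)^3\big),\\
j\ell v_n&=2\pi+\sqrt\ell\,(1+2\pi\nu\lambda)+O\big(\ell(1+\lambda^2)\big).
\end{align*}
Also $|e^{i\pi\nu\lambda^2}|\le\ell^{-0.01}$, by the choice of $\delta$. For $\eta=e^{iju}\psi$ it follows that
\begin{align*}
\sqrt\ell\,\xi_n&=\ell^{-1/2}e^{iju_n}\big(e^{ij\ell v_n}\psi(u_{n+1})-\psi(u_n)\big)\\
&=e^{2\pi i\theta}\psi(0)\,\frac{d}{d\lambda}e^{i(\lambda+\pi\nu\lambda^2)}+O(\ell^{0.45}).
\end{align*}
Insert this in \eqref{sdot} and use \eqref{gauss}. The sums are Riemann sums with step $\sqrt\ell$, and the Gaussian tails beyond $M_0$ are negligible. Up to $O(\ell^{0.45})$, the number $\sqrt\ell\,\dot s_\theta$ equals
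$$
-e^{2\pi i\theta}\psi(0)\sqrt{\frac b{2\pi}}\int_{\mathbb R} e^{-b\lambda^2/2}\frac{d}{d\lambda}e^{i(\lambda+\pi\nu\lambda^2)}\,d\lambda
=\tfrac12e^{2\pi i\theta}m(G)\psi(0).
$$
Subtracting the values for $\theta=0$ and $\theta=\frac12$ proves the lemma.
\end{proof}

\subsection{Narrow window and regularity}

Fix a large integer $N_0$ such that $a_j\le j^{-51}$ for $j\ge N_0$. For $N\ge N_0$ put
$$
\rho(N)=\frac{40\log N+(N/N_0)^\gamma}{N},\qquad N'=\lfloor3N/2\rfloor .
$$
Consider the statement
\begin{equation}\label{ind}
a_j\le j^{-10}e^{-\rho(N)\min(j,N)}\quad\text{for all } j\ge N_0 .
\end{equation}
It holds for $N=N_0$. Assuming (i), we show that it passes from $N$ to $N'$. This will give $a_j\le\exp(-\frac23(j/N_0)^\gamma)$ for all $j\ge N_0$, and so $f\in\mathcal G_\gamma$ by (P1). The constants below do not depend on $N_0$, $N$ or $j$.

\medskip\noindent\emph{Step 1: smoothing.}
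Assume \eqref{ind} and write $\rho=\rho(N)$. Note that $\rho j\ge40\log j$ for $j\ge N$. Split
$$
f=g+\eta,\qquad \eta=\sum_{|k|>N}P_kf .
$$
Then $\|\eta'\|+\|\eta''\|\le e^{-\rho N}$, and $g$ is entire. For $2\le j<N_0$ we have $e^{\rho j}\le Cj^{41}$. So by (P1), (P2) and \eqref{ind}, the derivatives of $g$ of orders $2$ to $7$ are bounded in the strip $|\Im z|\le\rho$ by a number $A/2$ that depends only on $f$. This $A$ fixes $r_0$. We take $r_0$ small enough that $|v_n-1|\le1/20$ in Lemma~\ref{bvp}, and set $r_*=r_0/2$.

Define
$$
W(j)=|j|^{10}e^{\rho\min(|j|,N')},\qquad B=\sup_{j>N}W(j)a_j .
$$
The number $B$ is finite by (P1). It suffices to prove that $B\le N^{11}$. Indeed, $\rho(N')\le\rho-11N^{-1}\log N$, so \eqref{ind} for $N'$ then follows.

For $j=N+1$, \eqref{ind} gives $W(j)a_j\le2$. For $j\ge e^{\rho N/22}$, the bound $a_j\le j^{-51}$ gives $W(j)a_j\le1$. So we fix $j$ with
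$$
N+2\le j\le e^{\rho N/22},
$$
and define $\ell$ by $j\ell=2\pi+\sqrt\ell$. Then $\|\eta'\|\le\ell^2$. Let $M_1$ be the largest $M$ with $\delta t_M^2\le\rho/2$. For large $N_0$ we have $M_0\le M_1\le r_0/\ell$ and $\eps_{M_1}^2\le e^{-\rho j}$. The choice of $\delta$ also gives
\begin{equation}\label{loss}
e^{7j\delta t_M^2}\le\eps_M^{-0.01},\qquad \eps_{M_0}^{-0.01}\le2\ell^{-0.08}.
\end{equation}

\medskip\noindent\emph{Step 2: use of the hypothesis.}
Put
$$
G_z(u)=g(z+u)-g(z)-g'(z)u,\qquad \eta_z(u)=\eta(z+u).
$$
For real $z$ apply Lemma~\ref{bvp} to $(G_z,\eta_z)$ with $M=\lfloor r_0/\ell\rfloor$. The two orbits are orbits of the map \eqref{map} with
$$
\alpha=1-g'(z),\qquad \mu=\ell g''(z),\qquad \sigma=z+s_\theta/g''(z).
$$
As $N_0\to\infty$, the fold of this map is $z+o(1)$, and the value of $f''$ there is $g''(z)+o(1)$. Both orbits are therefore $r$-canards, and (i) gives $|S^M(G_z,\eta_z)|\le Ce^{-cj^\gamma}$. By \eqref{tail} and \eqref{quad}, for all real $z$,
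\begin{equation}\label{main}
\frac{\sqrt\ell}{m(G_z)}\Big(S^{M_1}(G_z,0)+T^{M_1}_{G_z}\eta_z\Big)
=O\big(e^{-cj^\gamma}+e^{-\rho j}+je^{-2\rho N}\big).
\end{equation}
Multiplied by $W(j)$, the three terms on the right are at most $1$, $(N')^{10}$ and $1$, respectively. For the first we use $W(j)\le j^{70}e^{1.5(j/N_0)^\gamma}$ with $N_0$ large, for the second $\rho N\ge10$, and for the third $j^{11}\le e^{\rho N/2}$.

We now apply $P_j$, in the variable $z$, to the left side of \eqref{main}.

\medskip\noindent\emph{Step 3: the analytic part.}
Let $M_0\le M\le M_1$ and
$$
|\Im z|\le\rho_M:=\rho-\delta t_M^2 .
$$
Then $G_z$ is holomorphic on $U_M$. Since $\rho$ is small and $g''\ge0.9b_0$ on $\mathbb R$, a ball of fixed radius around $G_z$, in the norm $\|\cdot\|_*$, consists of admissible functions. For real $z$ the real and complex constructions agree, by uniqueness.

Write $S^{M_1}=S^{M_0}+\sum_{M_0<M\le M_1}(S^M-S^{M-1})$. The term with index $M$ is holomorphic in the strip of half-width $\rho_M$. It is $O(\ell)$ for $M=M_0$ and $O(\eps_M^2)$ otherwise. There are at most $1/\ell$ terms. Thus (P3) and \eqref{loss} give
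\begin{equation}\label{source}
\Big\|P_j\,\frac{\sqrt\ell\,S^{M_1}(G_z,0)}{m(G_z)}\Big\|\le Ce^{-\rho j}.
\end{equation}
Longer orbits need a narrower strip, but their Gaussian smallness pays for this, and the exponent $\rho$ is kept.

\medskip\noindent\emph{Step 4: the linear part.}
By linearity and \eqref{crude},
$$
\frac{\sqrt\ell}{m(G_z)}T^{M_1}_{G_z}\eta_z=\eta(z)+\sum_{|k|>N}e^{ikz}R_k(z),
$$
where
$$
R_k(z)=\frac{\sqrt\ell}{m(G_z)}T^{M_1}_{G_z}\big[e^{iku}\varphi_k(z+u)\big]-\varphi_k(z).
$$
We claim that
\begin{equation}\label{R}
\|P_j(e^{ikz}R_k)\|\le
\begin{cases}
C\ell^{1/3}\langle j-k\rangle^{-2}e^{-\rho|j-k|}\,a_k, & |k|\le2j,\\
C(\ell^2+\ell^8|k|)\,a_k, & |k|>2j .
\end{cases}
\end{equation}

Suppose that a linear functional $\Lambda_G$ on functions on $U_M$ depends holomorphically on the admissible function $G$, and that $|\Lambda_G\varphi|\le Q(\|\varphi\|+\|\varphi'\|)$. The first three $z$-derivatives of $G_z$ are bounded in $\|\cdot\|_*$. By Cauchy's estimates in $G$, the chain rule and (P2), the function $\Lambda_{G_z}\varphi_k(z+\cdot)$ and its first three derivatives are $O(Qa_k)$ for $|\Im z|\le\rho_M$. For $|k|\le2j$, (P3) then gives
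\begin{equation}\label{chain}
\big\|P_j\big(e^{ikz}\Lambda_{G_z}\varphi_k(z+\cdot)\big)\big\|
\le CQ\,e^{3j\delta t_M^2}\langle j-k\rangle^{-3}e^{-\rho|j-k|}a_k .
\end{equation}

Let $|k|\le 2j$, and expand $T^{M_1}$ in a telescoping sum as in Step 3. For the first term take
$$
\Lambda_G\varphi=\sqrt\ell\;T_G^{M_0}[e^{iku}\varphi]/m(G)-\varphi(0).
$$
Lemma~\ref{symbol} with $\psi=e^{i(k-j)u}\varphi$ allows $Q=C\ell^{0.45}\langle j-k\rangle e^{3j\delta t_{M_0}^2}$. By \eqref{chain} and \eqref{loss}, this term obeys the first bound in \eqref{R}. For the term with $T^M-T^{M-1}$, \eqref{tail} allows $Q=Cj\eps_Me^{2j\delta t_M^2}$. These terms add up to at most $C\ell^5\langle j-k\rangle^{-3}e^{-\rho|j-k|}a_k$. This proves the first case of \eqref{R}.

For $|k|>2j$ we stay on the real axis. Here $P_j(e^{ikz}\varphi_k)=0$. By \eqref{tail} in the real setting, applied to real and imaginary parts, replacing $M_1$ by $M_0$ costs $C\ell^8|k|a_k$. Write $t=t_{M_0}$ and note that $|k|t^2\ge1$. The function $u_n-\theta\ell-t_n$ of $G$ is holomorphic, is $O(t^2)$, and is real at $G_z$. Hence $|\Im u_n|\le C/|k|$ on the ball of radius $c/(|k|t^2)$ around $G_z$. On this ball \eqref{crude} gives
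$$
\sqrt\ell\,\big|T^{M_0}_G[e^{iku}\varphi]\big|\le C\ell^{-1/2}\|\varphi\| .
$$
Each $z$-derivative now costs a factor $C|k|t^2$. By (P3) with $h=0$ and $p=3$, the contribution is at most $C\ell^{-1/2}t^6a_k\le C\ell^2a_k$. This proves \eqref{R}.

\medskip\noindent\emph{Step 5: absorption.}
We have $a_k\le B/W(k)$ for $|k|>N$. Since $10/N\le\rho$, the weights satisfy $W(j)\le CW(k)e^{\rho|j-k|}$. For $|k|>2j$ they also satisfy $W(j)\le(j/|k|)^{10}W(k)$. Summing \eqref{R} over $k$ gives
$$
W(j)\sum_{|k|>N}\|P_j(e^{ikz}R_k)\|\le C\ell^{1/3}B .
$$
Since $j\ge N+2$, we have $P_j\eta=P_jf$. So \eqref{main} and \eqref{source} yield
$$
W(j)a_j\le CN^{10}+CN_0^{-1/3}B .
$$
Take the supremum over $j$. For large $N_0$ the last term is absorbed, and $B\le2CN^{10}\le N^{11}$. This completes the induction and the proof of Theorem~\ref{T1}.

\section{Tangles of slow sets and chaotic oscillations}

It remains to prove Theorem~\ref{T2}(b). Let $f\notin\mathcal G_\gamma$, and fix a small $r\le r_*$. By Theorem~\ref{T1} there is a sequence of parameters $(\alpha,\mu)$, $\mu\to0$, for each of which there are two $r$-canards with values $s_-<s_+$ of $s$ such that
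$$
s_+-s_-\ge e^{-o(\ell^{-\gamma})}\ge e^{-o(1/\ell)} .
$$
We take $s$ in the middle third of $[s_-,s_+]$. The corresponding values of $\sigma$ form the interval $J_n$. Below $o(1)$ refers to this sequence, with $r$ fixed.

With $d=v-1$, equation \eqref{uv} gives
\begin{equation}\label{d}
\bar d=\big(1+G'(u)+O(\ell+\ell|d|)\big)d+s+O(u^2+\ell).
\end{equation}
At slow points this reads $\bar d=(1+bu)d+s+O(u^2+\ell)$. Number the two canards so that their points $u_0^\pm$ lie in $[0,2\ell)$. Apply Lemma~\ref{lin} to them on $|t_n|\le0.8r$, using the weight $\tau_n$ for the forcing and the Gaussian weight for the boundary values. We find that $s_\pm=O(\ell)$, and that $d_n=O(\tau_n)$ on both canards for $|t_n|\le r/2$. In particular $s=O(\ell)$.

\subsection{One oscillation}

We need three properties of a single turn around the fold.

\emph{Passage.} An orbit that is slow at a point with $-2r\le u\le-r/64$ remains slow until $u\ge\sqrt\ell$. Indeed, by \eqref{d} the inequality $|d|\le1/10$ is preserved while $u\le-\sqrt\ell$, and summing the recursion gives $d=O(\sqrt\ell)$ for $|u|\le2\sqrt\ell$. We call such a piece of orbit a passage.

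\emph{Exit.} For $\sqrt\ell\le u\le r$, once $|d|\ge1/20$, the number $d$ keeps its sign and $|d|$ increases strictly up to the exit. Join consecutive points of the orbit by segments, and let $X$ be the value of $u$ at which this line reaches $|d|=1/10$. As long as $X<r$, the direction of the exit is locally constant and $X$ depends continuously on the initial point.

\emph{Return.} After a downward exit with $r/32\le X\le r/4$, the orbit becomes slow again within $O(\log(1/\ell))$ steps, at $u=-X(1+O(r))+o(1)$, and a new passage begins. The maximum of $u$ on this turn is $X+o(1)$.

To see this, note that $y$ changes by $O(\ell)$ per step. During $O(\log(1/\ell))$ steps we therefore have $\bar u=u+G(u)-G(X)+o(1)$. The limiting map is increasing on $[-r,r]$. It has the repelling fixed point $X$ and an attracting fixed point $X'=-X(1+O(r))$, and it moves the points between them towards $X'$. Near $X$ the factor in \eqref{d} is at least $1+cr$. So $-d$ grows geometrically until the orbit leaves a small fixed neighborhood of $X$ towards $X'$. After a bounded number of further steps the orbit is trapped near $X'$. There the factor in \eqref{d} lies between $0$ and $1-cr$, so $|d|$ falls below $1/10$ in $O(\log(1/\ell))$ steps.

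\subsection{Phase of the orbit and direction of the exit}

\begin{lemma}\label{side}
A passage that has a point with $u=u_0^-$ ends in an upward exit. A passage that has a point with $u=u_0^+$ ends in a downward exit. Both exits occur at $u<r/64$.
\end{lemma}

\begin{proof}
Let $(u_n',v_n')$ be the relevant canard, and number the passage so that $u_0=u_0'$. Put $\Delta=s-s_\mp$, so that $\Delta>0$ in the first case and $\Delta<0$ in the second. In both cases $|\Delta|\ge e^{-o(1/\ell)}$. Let $Z_n=(v_n-v_n')/\Delta$ and $n_1=\lfloor r/(100\ell)\rfloor$. Write
$$
H(u_n,v_n)-H(u_n',v_n')=\big(H(u_n,v_n)-H(u_n,v_n')\big)+\big(H(u_n,v_n')-H(u_n',v_n')\big),
$$
and use \eqref{dH} together with $v_n'=1+O(\tau_n)$. For $|n|\le n_1$, as long as the orbit is slow, we get
$$
Z_{n+1}=(1+q_n)Z_n+1+O(\tau_n^2Z_n^*).
$$
Here $Z_n^*$ is the maximum of $|Z_m|$ over $m$ between $0$ and $n$, and $q_n$ lies between $bt_n/2$ and $2bt_n$ up to $O(\ell)$.

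For $-n_1\le n\le0$, with $p_n$ as in the Appendix,
$$
p_nZ_n=p_{-n_1}Z_{-n_1}+\sum_{m=-n_1}^{n-1}p_{m+1}\big(1+O(\tau_m^2Z_m^*)\big).
$$
Let $Q$ be the maximum of $|Z_n|e^{-\kappa t_n^2/\ell}$ over this range. Since $|Z_{-n_1}|\le e^{o(1/\ell)}$, estimate \eqref{decay} gives $Q\le o(1)+C\ell^{-1/2}+CrQ$. Hence $Q\le C\ell^{-1/2}$. At $n=0$ the same formula now gives $Z_0=\sum p_{m+1}+O(1)$, which is positive and of order $\ell^{-1/2}$.

For $n\ge0$, if $Z_0\le\dots\le Z_n$, then
$$
Z_{n+1}\ge(1+bt_n/3-C\ell)Z_n+1 .
$$
For $n\le12C/b$ we have $\ell Z_n=O(\sqrt\ell)$, so $Z_{n+1}\ge Z_n$. For larger $n$ we have $Z_{n+1}\ge(1+bt_n/4)Z_n$. Thus $Z_n$ is positive up to and including the exit point. If the orbit stayed slow up to $n_1$, then $|\Delta|Z_{n_1}\ge e^{cr^2/\ell-o(1/\ell)}>1$, which is impossible. So the orbit exits by then, and the direction of the exit is the sign of $\Delta$.
\end{proof}

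\subsection{Symbolic dynamics}

Let $\Gamma_0$ be the segment $v=1$, $-2r\le u\le-r$. For a passage, let $\mathcal T$ be the time at which $u$ crosses zero, defined by linear interpolation. Call a closed subarc of $\Gamma_0$ \emph{$m$-ready} if all its orbits have an $m$-th passage, and the time $\mathcal T$ of this passage is continuous on the arc and varies by at least $10$. The arc $\Gamma_0$ is $1$-ready.

Take an $m$-ready arc and shrink it so that $\mathcal T$ varies by exactly $10$. The times at which $u$ crosses $u_0^-$ and $u_0^+$ are continuous and lie in $[\mathcal T,\mathcal T+3]$. Each of them therefore takes an integer value. By Lemma~\ref{side}, the arc contains a point whose $m$-th exit is upward and a point whose $m$-th exit is downward, both at $u<r/64$. For $m=1$ this is an $r$-tangle.

Move along the arc from the second point towards the first. By the exit property, the exit remains downward and $X$ varies continuously until $X$ reaches $r/2$. So for each of the values $\varrho=r/32$ and $\varrho=r/8$ there is a closed subarc on which the exits are downward and the range of $X$ is $[\varrho,2\varrho]$. The $m$-th oscillation is small in the first case and large in the second.

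By the return property, each orbit of this subarc has an $(m+1)$-th passage. The time of that passage is continuous, because $u$ crosses zero strictly monotonically both during the jump and during the passage. It exceeds $\mathcal T$ by an amount between $1.7X/\ell$ and $2.4X/\ell$. Its values at $X=\varrho$ and at $X=2\varrho$ thus differ by at least $\varrho/\ell-10>10$, and the subarc is $(m+1)$-ready.

Nested arcs now realize every infinite sequence of small and large oscillations, and every finite sequence followed by an upward exit. The orbits with infinite sequences stay in a compact box contained in $|u|\le2r$. The points whose forward orbits stay in this box form a compact forward invariant set. One oscillation takes at most $C/\ell$ steps. Two of our orbits whose values of $u$ stay within $r/200$ of each other perform the same sequence. So there are $2^m$ orbits that are separated by $r/200$ within $Cm/\ell$ steps, and the topological entropy is at least $c\ell>0$. Theorem~\ref{T2} is proved.

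\section{Conclusion}

Under assumption \eqref{A}, the family \eqref{map} has an exponentially sharp spiking threshold, uniformly in $\alpha$, exactly when $f\in\mathcal G_1$. Discrete time alone thus does not tangle the slow sets near the fold. On the other hand, adding to the parabola any nonzero smooth bump of compact support that preserves \eqref{A}, however small, creates tangles and chaos for suitable parameters.

The same statements apply to Euler's method for the Li\'enard system $\dot x=F(x)-kx+y$, $\dot y=-\epsilon(x-\sigma)$, with $F$ as in \eqref{A}. With any fixed step $h$, and after rescaling $y$, this method is the map \eqref{map} with $f=hF$, $\alpha=1-hk$ and $\mu=h^2\epsilon$.

Two restrictions should be kept in mind. The proof of (i)$\Rightarrow$(ii) uses all values of $\alpha$, and we do not know whether a narrow window at a single fold forces analyticity near that fold. Also, the full piecewise map of \cite{SR04} does not satisfy \eqref{A}. Theorem~\ref{T2}(a) applies to its parabolic segment and rules out small tangles at the fold, but it says nothing about large canards that reach the break points.

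\section{Appendix: Linear estimates}

\paragraph{Recurrence through the fold.}
Let $M_0\le M\le r_0/\ell$ with $r_0$ small. Consider
$$
e_{n+1}=(1+q_n)e_n+s+h_n,\qquad -M\le n<M,
$$
in either of two cases. In the first, $q_n=bt_n$ with $\Re b>b_0/2$ and $|b|\le A$. In the second, $b_0\le b\le A$, and $q_n$ is real and lies between $bt_n/2$ and $2bt_n$ up to $O(\ell)$. Put $p_0=1$ and $p_{n+1}=p_n/(1+q_n)$. Summing logarithms gives
\begin{equation}\label{decay}
|p_m|\le C|p_n|\,e^{-2\kappa(t_m^2-t_n^2)/\ell}\qquad\text{if } 0\le n\le m\ \text{ or }\ m\le n\le0 .
\end{equation}
In the first case it also gives
\begin{equation}\label{gauss}
p_n=\exp\big(-b\lambda^2/2+O(\sqrt\ell\,(1+|\lambda|)^3)\big),\qquad\lambda=n\sqrt\ell .
\end{equation}
In both cases $|\sum p_{n+1}|\ge c\ell^{-1/2}$. This follows from \eqref{decay} and \eqref{gauss} in the first case. In the second, all $p_n$ are positive and $p_n\ge c$ for $|t_n|\le\sqrt\ell$.

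\begin{lemma}\label{lin}
Let $\omega_n$ be one of the weights $1$, $\tau_n$, $\tau_n^2$, $e^{\kappa t_n^2/\ell}$. Given $h_n$ and $e_{\pm M}$, the recurrence has a unique solution $(e,s)$. If $|h_n|\le\tau_n\omega_n$ and $|e_{\pm M}|\le\omega_M$, then $|e_n|\le C\omega_n$ and $|s|\le C\sqrt\ell\,\omega_0$.
\end{lemma}

\begin{proof}
The recurrence says that $p_{n+1}e_{n+1}-p_ne_n=p_{n+1}(s+h_n)$. So $s$ is determined by
\begin{equation}\label{green}
s\sum p_{n+1}=p_Me_M-p_{-M}e_{-M}-\sum p_{n+1}h_n .
\end{equation}
For $m,n$ as in \eqref{decay}, each weight satisfies $\omega_n\le\omega_m\le C\omega_ne^{\kappa(t_m^2-t_n^2)/\ell}$. Moreover, the sum of $\tau_me^{-\kappa(t_m^2-t_n^2)/\ell}$ over these $m$ is bounded. With $n=0$ this gives the bound on $s$, and hence $|s+h_m|\le C\tau_m\omega_m$. Summing the recurrence from $n$ to the nearer end of the interval then gives the bound on $e_n$.
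\end{proof}

\paragraph{Frequency windows.}
For $|j|\ge2$ and $n\ge2$, the function $P_jf$ is the convolution of $f^{(n)}$ with the inverse Fourier transform of $\chi(\zeta-j)(i\zeta)^{-n}$. This kernel has $L^1$ norm at most $Cn^2(|j|-1)^{-n}$. That gives the decay of $a_j$ in (P1), after optimizing in $n$ in the Gevrey case. The converse follows by summing Bernstein's inequality $\|(P_jf)^{(n)}\|\le(|j|+1)^na_j$, the windows $|j|\le1$ contributing $O(2^n)$. The spectrum of $\varphi_j$ lies in $[-1,1]$, so Bernstein's inequality also gives (P2). For (P3) write
$$
P_j(e^{ikx}\Phi)(x)=e^{ijx}\int\check\chi(x-z)\,e^{i(k-j)z}\,\Phi(z)\,dz .
$$
The inverse Fourier transform $\check\chi$ is entire and decreases rapidly on horizontal lines. Move the contour to $\Im z=h\operatorname{sign}(k-j)$ and integrate by parts $p$ times.

\end{document}
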